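# The Limits of Iterative Feature Matching: Sharp Environment Complexity via Random Real Quadrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Feature Matching (IFM) removes $d_s$ spurious features in $O(\log d_s)$ rounds, matching covariances on a fresh group of environments in each round (Chen et al., 2021). We determine how far this guarantee can be improved. In the same smoothed covariance model, $(2+o(1))\log_2 d_s$ environments are necessary and sufficient for IFM, however the group sizes are chosen. With $T\le\log_2 d_s$ rounds the answer is $\Theta(Td_s^{1/T})$, and we find the leading constant whenever $T=\Omega(\log d_s)$. The sharp tradeoff rests on a result about real quadratic equations. For every fixed $p\ge3$, the largest real subspace on which $p$ independent Gaussian quadratic forms in $n$ variables all vanish has dimension $(\frac{2}{p+2}+o(1))n$. This is the value predicted by parameter counting, whereas the classical greedy construction stops at $n/(p+1)$.

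## 1 Introduction

In domain generalization, a predictor is trained on a few environments and deployed on new ones. Environments are expensive, so a basic measure of an algorithm is its *environment complexity*: the number of training environments it needs in order to discard all spurious features. For Invariant Risk Minimization this number can be linear in the spurious dimension $d_s$ (Rosenfeld et al., 2021).

Chen et al. (2021) showed that feature matching, the principle behind methods such as CORAL (Sun and Saenko, 2016), does much better when applied in stages. Their algorithm IFM repeatedly keeps a largest subspace on which a fresh group of environments have equal covariances. They prove that $O(\log d_s)$ rounds suffice, using groups of logarithmic size.

This analysis bounds from above the number of spurious dimensions that survive a round. It does not show that any survive. It therefore leaves open whether many rounds are needed, or whether a constant number of environments would do.

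A lower bound must exhibit large spurious subspaces on which the covariances agree exactly. Matching $m$ environments on $k$ out of $n$ dimensions imposes $(m-1)k(k+1)/2$ equations on $k(n-k)$ parameters, which suggests $k\approx 2n/(m+1)$. But real quadratic equations can be unsolvable however many variables they have. Building the subspace one vector at a time only reaches $k\approx n/m$.

We prove that the parameter count is asymptotically correct for every fixed $m\ge3$, once $1\ll n\ll d_s$ (Theorem 4.2). As a result we obtain the tradeoff between rounds and environments for IFM (Theorem 4.1). The hard instance is the smoothed model with no adversarial bias and a common spurious mean. Our upper bound holds almost surely for every bias, and removes the logarithmic group size from the earlier guarantee.

The main step (Theorem 4.3) is a dichotomy. Near the parameter count, every approximate Lagrange multiplier of the matching equations has either very small rank or almost full rank. We use this twice: first to descend to an approximate solution, and then to turn it into an exact one.

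### 1.1 Additional related works

**Environment complexity.** In this model a spectral method recovers the invariant features from two environments (Chen et al., 2021, Appendix C; Wang et al., 2022). A growing lower bound must therefore be specific to an algorithm, as ours is. Dwork et al. (2025) prove lower bounds for all learners in a different, distribution-free setting. We know of no earlier lower bound for IFM.

**Linear spaces on quadrics.** Over $\mathbb C$, parameter counting gives the right dimension for any $p\ge2$ general quadrics (Debarre and Manivel, 1998). Over $\mathbb R$, the case $p=2$ is classical (Witt, 1937; Amer, 1976; see also Ji and Suzuki, 2024). For more real forms, Agrachev and Lerario (2012), Barvinok and Rudelson (2021) and Subag (2023) study the set of common zeros. Dol'nikov and Karasev (2010) find subspaces on which the forms are multiples of the Euclidean form. For subspaces on which a fixed number $p\ge3$ of random real forms vanish, we know of no earlier bound asymptotically better than the greedy one.

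**Techniques.** Our descent is inspired by the Hessian descent of Subag (2021) and Montanari and Subag (2024), which produces a single vector. Our dichotomy is a quantitative relative of the incidence counts of Debarre and Manivel (1998). The use of a nuclear norm to force low rank is standard (Recht et al., 2010).

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For $n\times n$ matrices, let
$$\tau(X)=\tfrac1n\operatorname{tr}X,\qquad \langle X,Y\rangle=\tau(X^\top Y),\qquad |X|^2=\langle X,X\rangle .$$
For tuples of matrices, inner products are summed over the components. All projections are orthogonal, and $P^\perp=I-P$. "With high probability" (w.h.p.) means with probability tending to one. The positive constants $c,C$ may change from line to line.

### 2.2 Common isotropic subspaces

Let $A=(A_1,\dots,A_p)$ be real symmetric $n\times n$ matrices. A subspace $V\subseteq\mathbb R^n$ is *isotropic* if $u^\top A_jv=0$ for all $u,v\in V$ and all $j$. We write $\kappa(A)$ for the largest dimension of an isotropic subspace.

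## 3 Problem setup

We use the model of Chen et al. (2021), with infinitely many samples per environment. The label $y$ is uniform on $\{\pm1\}$. Given $y$, environment $e$ draws independent features
$$z_1\sim \mathcal N(y\mu_1,\Sigma_1)\in\mathbb R^r,\qquad z_2\sim \mathcal N(y\mu_2^e,\Sigma_2^e)\in\mathbb R^{d_s}.$$
The learner observes $y$ and $x=S[z_1,z_2]$, where $S$ is invertible.

**Assumption 3.1 (Smoothed covariances).** $\Sigma_2^e=\overline{\Sigma_2^e}+G_eG_e^\top$. The biases $\overline{\Sigma_2^e}\succeq0$ are fixed and arbitrary. The $G_e\in\mathbb R^{d_s\times d_s}$ are independent standard Gaussian matrices.

**Assumption 3.2 (Hard instance).** Assumption 3.1 holds, and neither $\overline{\Sigma_2^e}$ nor $\mu_2^e$ depends on $e$.

In round $t$, IFM takes $m_t\ge2$ unused environments. It chooses a matrix $U_t$ with as many orthonormal rows as possible such that $U_t\cdots U_1x$ has the same class-conditional covariance in all of them. It succeeds when only the $r$ invariant dimensions remain.

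We let $m_t$ depend on the earlier rounds. Ties may be broken by any measurable, possibly randomized rule that does not look at unused environments. Under Assumption 3.2, matching covariances is equivalent to matching the full class-conditional distributions, so our lower bounds cover that variant too.

**Lemma 3.3.** *The row space of $U_t\cdots U_1S$ has the form $\mathbb R^r\oplus V_t$. Let $k_t=\dim V_t$, so that $k_0=d_s$. Let the rows of $Q$ be an orthonormal basis of $V_{t-1}$, and number the environments of round $t$ as $1,\dots,m$. Then*
$$k_t=\kappa(\Delta_1,\dots,\Delta_{m-1}),\qquad \Delta_j=Q(\Sigma_2^j-\Sigma_2^m)Q^\top .$$

*Proof.* By induction, round $t$ selects a largest subspace of $\mathbb R^r\oplus V_{t-1}$ that is isotropic for the forms $0\oplus(\Sigma_2^j-\Sigma_2^m)$. Adding $\mathbb R^r$ to a subspace preserves isotropy, so a largest one contains $\mathbb R^r$. ∎

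Given the earlier rounds, the matrices $W_e=QG_eG_e^\top Q^\top$ are independent Wishart matrices of size $k_{t-1}$ with $d_s$ degrees of freedom. Under Assumption 3.2 we have $\Delta_j=W_j-W_m$.

## 4 Main results

### 4.1 The environment complexity of IFM

Define $\rho_m=\max\{2,\frac{m+1}{2}\}$ and
$$E^*(d_s,T)=\min\Big\{\sum_{t\le T'}m_t:\ T'\le T,\ \ m_t\ge2,\ \ \prod_{t\le T'}\rho_{m_t}>d_s\Big\}.$$

**Theorem 4.1 (Rounds versus environments).** *Consider IFM with at most $T$ rounds.*

*(a) Under Assumption 3.1, $E^*(d_s,T)$ environments suffice almost surely. Moreover $E^*(d_s,T)\le3Td_s^{1/T}$.*

*(b) For all $\epsilon,\beta>0$ there is $c>0$ such that the following holds under Assumption 3.2. If $T\ge\beta\ln d_s$ and IFM uses at most $(1-\epsilon)E^*(d_s,T)$ environments, then w.h.p. at least $d_s^{\,c}$ spurious dimensions remain.*

*(c) There is an absolute constant $c_0>0$ such that the following holds under Assumption 3.2. If $T\le\frac12\ln d_s$ and IFM uses at most $c_0Td_s^{1/T}$ environments, then w.h.p. a spurious dimension remains.*

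We have $\rho_m\le2^{m/2}$, with equality at $m=2$. So with unlimited rounds,
$$2\log_2d_s<E^*\le2\lfloor\log_2d_s\rfloor+2,$$
and matching pairs is asymptotically optimal. Together, the three parts give the order $\Theta(Td_s^{1/T})$ for all $T\le\log_2d_s$.

The whole curve is explicit. Let $\phi$ be the piecewise linear function through $(0,0)$, $(2,\ln2)$ and the points $(m,\ln\rho_m)$ with $m\ge6$. It is concave and exceeds $\ln\rho_m$ at $m=3,4,5$. Jensen's inequality, and schedules that mix two adjacent breakpoints, give
$$E^*(d_s,T)=T\,\phi^{-1}\!\left(\frac{\ln d_s}{T}\right)+O(1).$$

**Remark (Test error).** One remaining spurious dimension can ruin the predictor. Suppose IFM's choices depend only on covariances, and take $\mu_2=\lambda v$ with $v$ a random unit vector. Almost surely $v$ is not orthogonal to the remaining spurious subspace. As $\lambda\to\infty$, the linear classifier with the least training error on the retained features then has standardized margin tending to $+\infty$. The invariant features contribute at most $(\mu_1^\top\Sigma_1^{-1}\mu_1)^{1/2}$ to that margin. Hence the error tends to $1$ on the test environments of Chen et al., in which $\mu_2$ is flipped.

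### 4.2 Parameter counting is sharp over the reals

Theorem 4.1 follows from a description of a single round (Appendix A.4).

**Theorem 4.2 (One round).** *Condition on the earlier rounds, and write $n=k_{t-1}$ and $m=m_t$.*

*(a) Under Assumption 3.1, $k_t\le n/\rho_m$ almost surely.*

*(b) For all $m\ge2$ and $\epsilon>0$ there is $\zeta>0$ such that, under Assumption 3.2, if $1/\zeta\le n\le\zeta d_s$ then $k_t\ge(1-\epsilon)n/\rho_m$ with probability at least $1-\epsilon$.*

*(c) There is an absolute constant $C_0$ such that, under Assumption 3.2, if $n\ge C_0m$ then $k_t\ge n/(C_0m)$ with probability at least $1-e^{-n/C_0}$.*

The proof is in Appendix A.3. The difficult case is (b) with $m\ge4$, which comes from the following general theorem.

**Theorem 4.3 (Real subspaces on random quadrics).** *Fix $p\ge3$ and $K>0$. For each $n$, let $A=(A_1,\dots,A_p)$ be random real symmetric $n\times n$ matrices such that:*

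- *(H1) $\max_j\|A_j\|\le K$ w.h.p.;*
- *(H2) $\tau(A_{j_1}\cdots A_{j_\ell})\to0$ in probability, for every odd $\ell$ and all $j_1,\dots,j_\ell$;*
- *(H3) the $D=pn(n+1)/2$ upper triangular entries have a joint density bounded by $(Kn)^{D/2}$.*

*Then $\kappa(A)/n\to\frac{2}{p+2}$ in probability.*

Independent GOE matrices with entries of variance $\Theta(1/n)$ satisfy these hypotheses. The theorem requires neither independence nor rotational invariance. Hypothesis (H2) cannot be dropped: adding a large multiple of $I$ to $A_1$ preserves (H1) and (H3), with a larger $K$, and gives $\kappa(A)=0$.

## 5 Proof sketch for the main lower bound Theorem 4.3

We state two lemmas, explain why they hold, and deduce the theorem from them. Their complete proofs are in Appendices A.1 and A.2.

After rescaling, conditioning on the event in (H1) and changing $K$, we may assume that $\|A_j\|\le1$ always. For a projection $P$ of rank $k$, define the residual, the energy and the slack by
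$$F(P)=(PA_jP)_{j\le p},\qquad H(P)=|F(P)|^2,\qquad s=n-\tfrac{p+2}{2}k .$$
We want $H(P)=0$ with $s/n$ small.

The tangent space $\mathcal T_P=\{X:X=P^\perp XP\}$ has dimension $k(n-k)$. The residual lies in the space $\mathcal S_P=\{(Y_j)_{j\le p}:Y_j=Y_j^\top=PY_jP\}$, which has dimension $pk(k+1)/2$. The linearization $L=L_P:\mathcal T_P\to\mathcal S_P$ and its adjoint are
$$(LX)_j=PA_jX+X^\top A_jP,\qquad L^*Y=2P^\perp\sum_jA_jY_j .$$
Both have norm at most $2\sqrt p$ with respect to $|\cdot|$.

For $X\in\mathcal T_P$, let $O_X=\exp(X-X^\top)$ and $P_X=O_XPO_X^\top$. Since $O_XP=P+X-\frac12X^\top X+O(\|X\|^3)$, we have in operator norm
$$PO_X^\top A_jO_XP=F_j+(LX)_j+X^\top A_jX-\tfrac12(X^\top XF_j+F_jX^\top X)+O(\|X\|^3).\tag{5.1}$$
With $M=\sum_jF_j^2$, this gives
$$H(P_X)-H(P)=2\langle F,LX\rangle+|LX|^2+2\sum_j\tau(F_jX^\top A_jX)-2\tau(XMX^\top)+O(\|X\|^3).\tag{5.2}$$

By the *singular values* of $Y\in\mathcal S_P$ we mean the $k$ eigenvalues of $(\sum_jY_j^2)^{1/2}$ on the range of $P$.

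**Lemma 5.1 (No intermediate rank).** *For every $\gamma\in(0,1)$ there is $\eta=\eta(p,K,\gamma)>0$ such that the following holds w.h.p. Let $P$ be any projection with $s\ge0$, let $\theta\in\{0,1\}$, and let $Y\in\mathcal S_P$ satisfy*
$$\max_j\|Y_j\|\le1,\qquad|F(P)-\theta Y|\le\eta,\qquad|L_P^*Y|\le\eta .$$
*Then at least one of the following holds:*

*(i) fewer than $2s+\gamma n$ singular values of $Y$ are at least $\gamma$;*

*(ii) fewer than $\gamma n$ singular values of $Y$ are at most $\eta$.*

To see why, suppose $Y$ is supported on $v$ dimensions. The pair $(P,Y)$ has about $k(n-k)+v(k-v)+pv^2/2$ parameters. It imposes about $pk^2/2+v(n-k)$ linear conditions on $A$. The conditions outnumber the parameters by
$$(k-v)\big[(\tfrac p2-1)v-s\big].$$
For $p\ge3$ this is positive whenever $2s<v<k$.

**Lemma 5.2 (Approximate solutions).** *Fix $\sigma\in(0,1)$ and let $k=\lceil2(1-\sigma)n/(p+2)\rceil$. Then w.h.p. some projection $P$ of rank $k$ has $H(P)\le3p\sigma$.*

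At a point where the gradient is small, we apply Lemma 5.1 with $Y=F$. In case (i) the energy is already small. In case (ii) we move in a random direction close to $\ker L$. The last quadratic term in (5.2) then lowers the energy. The term containing $X^\top A_jX$ could cancel this gain, but its expectation factors through odd moments, which vanish by (H2).

*Proof of Theorem 4.3.* For the upper bound, consider the pairs $(V,A)$ in which $V$ is isotropic for $A$ and $\dim V=k$. They form a vector bundle over the Grassmannian, of total dimension $D+k(n-k)-pk(k+1)/2$. If $k>2n/(p+2)$, this is less than $D$, so its image in the space of tuples is a null set.

For the lower bound, fix a small $\gamma>0$ and take $\eta$ from Lemma 5.1. Choose $\sigma\le\gamma$ so small that $4\sqrt p\,(5p\sqrt\sigma)^{1/2}\le\eta$, and take $k$ as in Lemma 5.2. Then $0\le s\le\sigma n$ for large $n$. Over the compact set of pairs of projections $R\preceq P$ with ranks $k-\lceil\gamma n\rceil$ and $k$, minimize
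$$\Psi(P,R)=H(P)+\frac1n\sum_j\|RA_jR\|_* .$$
The second term is at most $\sqrt{pH(P)}$. By Lemma 5.2, w.h.p. a minimizer satisfies $|F|^2\le\Psi\le5p\sqrt\sigma$.

Conjugate both projections by $O_X$. By (5.1), the objective becomes $\psi(X)+O(\|X\|^2)$, where
$$\psi(X)=|F+LX|^2+\frac1n\sum_j\|R(F+LX)_jR\|_* .$$
The function $\psi$ is convex and has nonnegative directional derivatives at $0$, so $0\in\partial\psi(0)$. This means that
$$L^*(2F+Y)=0,$$
where $Y_j=RY_jR$ is a symmetric subgradient of the nuclear norm at $RA_jR$. In particular $\|Y_j\|\le1$, and $Y_ju=\pm u$ for each eigenvector $u$ of $RA_jR$ with nonzero eigenvalue.

Now $|F|\le\eta$ and $|L^*Y|\le4\sqrt p\,|F|\le\eta$, so Lemma 5.1 applies with $\theta=0$. Alternative (ii) fails, because $Y$ vanishes on the range of $P-R$. So fewer than $3\gamma n$ singular values of $Y$ are at least $\gamma$.

The matrix $\sum_iY_i^2$ dominates the projection onto the range of $RA_jR$. Hence each $RA_jR$ has rank less than $3\gamma n$. The common kernel of these matrices within the range of $R$ is isotropic, so
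$$\kappa(A)\ge k-\lceil\gamma n\rceil-3p\gamma n .$$
Letting $\gamma\to0$ finishes the proof. ∎

## 6 Conclusion

The logarithmic environment complexity of IFM cannot be improved, and its leading term is $2\log_2d_s$. Iteration is also necessary: with a bounded number of rounds, IFM needs polynomially many environments. We have not determined the leading constant when $T=o(\log d_s)$, which would require a version of Theorem 4.3 with growing $p$. Our lower bounds also do not cover variants that reuse environments across rounds.

## A Appendix

### A.1 Proof of Lemma 5.1

In this subsection $C$ depends only on $p$ and $K$. We use the following covering bound.

**Lemma A.1 (Szarek, 1982; see Pajor, 1998).** *For $0<\delta<1$, the rank $k$ projections of $\mathbb R^n$ have a $\delta$-net in operator norm of size at most $(C/\delta)^{k(n-k)}$.*

**Small-ball bound.** Let $\pi_1,\pi_2$ project the space of symmetric tuples onto two orthogonal subspaces, of dimensions $D_1,D_2$. For any fixed $Z$ in the range of $\pi_1$,
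$$\Pr\big[|\pi_1A-Z|\le a_1,\ |\pi_2A|\le a_2\big]\le e^{Cn^2}a_1^{D_1}a_2^{D_2}.\tag{A.1}$$
Indeed, by (H3), $g=nA$ has density at most $e^{Cn^2}$ in coordinates that are orthonormal for $|\cdot|$. Let $\pi_3=\mathrm{Id}-\pi_1-\pi_2$. Since $|A|^2\le p$, the indicator of the event is at most
$$\exp\big((p+2)n^2-|\pi_1g-nZ|^2/a_1^2-|\pi_2g|^2/a_2^2-|\pi_3g|^2\big).$$
Integrating over $g$ gives (A.1).

**Choosing a scale.** Let $J=\lceil8/\gamma^2\rceil$, and let $\delta_0\le\gamma$ be a small constant fixed below. Put $\delta_i=\delta_{i-1}^J$ for $1\le i\le J$, and $\eta=\delta_J$.

Suppose $(P,Y,\theta)$ satisfies the hypotheses but neither (i) nor (ii). For some $i$, at most $n/J$ singular values of $Y$ lie in $(\delta_i,\delta_{i-1})$. Write $\delta=\delta_i$. Let $u$ count the singular values that are at least $\delta^{1/J}$, and let $v$ count those greater than $\delta$. Then
$$v\ge u\ge2s+\gamma n,\qquad k-v\ge\gamma n,\qquad v-u\le n/J.\tag{A.2}$$
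Let $\Pi$ project onto the top $v$ eigenvectors of $\sum_jY_j^2$. Then $\|Y_j(P-\Pi)\|\le\delta$, so $\|Y_j-\Pi Y_j\Pi\|\le2\delta$.

**The net.** Two projections at distance at most $\delta$ are conjugate by an orthogonal matrix within $2\delta$ of $I$, obtained by rotating through their principal angles. We approximate in three steps, carrying the remaining data along by such rotations.

1. Replace $P$ by a point $P'$ of the net in Lemma A.1.
2. Replace the image of $\Pi$ by a point of a $\delta$-net of the rank $v$ projections inside the range of $P'$.
3. Replace the image of each $\Pi Y_j\Pi$ by a point of a $\delta$-net of the symmetric $v\times v$ contractions. This net has size at most $(3/\delta)^{v(v+1)/2}$.

The result is a pair $(P',Y')$ with $Y'\in\mathcal S_{P'}$, $\|P-P'\|\le\delta$ and $\|Y_j-Y_j'\|\le C\delta$. It belongs to a deterministic set of size at most $(C/\delta)^{N_1}$, where
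$$N_1=k(n-k)+v(k-v)+pv(v+1)/2 .$$
Since $\eta\le\delta$, it satisfies
$$|F(P')-\theta Y'|\le C\delta,\qquad|L_{P'}^*Y'|\le C\delta.\tag{A.3}$$
If $\delta_0$ is small, Weyl's inequality shows that $Y'$ has at least $u$ singular values of size at least $\delta^{1/J}/2$.

**One net point.** Fix such a pair, and choose orthonormal bases for the ranges of $P'$ and $P'^\perp$. Let $B\in\mathbb R^{(n-k)\times pk}$ consist of the blocks $P'^\perp A_jP'$ placed side by side. Let $\mathbf Y\in\mathbb R^{pk\times k}$ be the stack of the $Y_j'$. Then $L_{P'}^*Y'=2B\mathbf Y$.

Let the columns of $\Xi$ be the top $u$ left singular vectors of $\mathbf Y$. The second inequality in (A.3) gives
$$\|B\Xi\|_F/\sqrt n\le C\delta^{1-1/J}.$$
This constrains the projection of $A$ onto a subspace of dimension $u(n-k)$ that is orthogonal to $\mathcal S_{P'}$. The first inequality in (A.3) constrains the projection of $A$ onto $\mathcal S_{P'}$. By (A.1), the probability of (A.3) is at most $e^{Cn^2}\delta^{N_2}$, where
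$$N_2=pk(k+1)/2+(1-1/J)u(n-k).$$

**Union bound.** Using $n-k=pk/2+s$, then (A.2) and $p\ge3$, we get
$$N_2-N_1\ge(k-v)\big[(\tfrac p2-1)v-s\big]-\frac{2n^2}{J}\ge\frac{\gamma^2n^2}{2}-\frac{2n^2}{J}\ge\frac{\gamma^2n^2}{4}.$$
There are at most $2Jn^3$ choices of $(k,u,v,i,\theta)$. So the lemma fails with probability at most $2Jn^3e^{Cn^2}\delta_0^{\gamma^2n^2/4}$. This tends to zero once $\delta_0$ is small enough. ∎

### A.2 Proof of Lemma 5.2

A *word* is a fixed finite product of matrices. It is *odd* or *even* according to the number of its factors taken from $A_1,\dots,A_p$. A random projection $P$ (one for each $n$) is *balanced* if $\tau(w)\to0$ in probability for every odd word $w$ in $A$ and $P$.

Let $N$ be an $n\times n$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries, independent of $(A,P)$. Each moment of $\|N\|$ is bounded uniformly in $n$, and $\|N\|\le3$ w.h.p. For each word $w$ in $A,P,N,N^\top$, the Gaussian Poincaré inequality gives
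$$\operatorname{Var}_N\tau(w)=O(n^{-2}).\tag{A.4}$$
Gaussian integration by parts gives
$$\mathbb E_N\tau(Nw)=\sum_{w=uN^\top v}\mathbb E_N[\tau(u)\tau(v)]+\frac1n\sum_{w=uNv}\mathbb E_N\tau(u^\top v),\tag{A.5}$$
where the sums run over the occurrences of $N^\top$ and of $N$ in $w$. The same identity holds with $N$ and $N^\top$ exchanged.

**Lemma A.2.** *Let $P$ be balanced and let $P'$ be a random projection. Suppose that for every $\epsilon>0$ there is a fixed linear combination $q$ of even words in $A,P,N,N^\top$ such that $\|q\|\le2$ and $|P'-q|\le\epsilon$ w.h.p. Then $P'$ is balanced.*

*Proof.* We first show that $\tau(w)\to0$ in probability for every odd word $w$ in $A,P,N,N^\top$, by induction on the number of Gaussian factors. If there are none, this is the hypothesis on $P$. Otherwise, cycle a Gaussian factor to the front and apply (A.5). The second term is $O(1/n)$. In each summand of the first term, one of $u,v$ is odd and has fewer Gaussian factors. The claim follows from (A.4).

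Now take an odd word in $A$ and $P'$, and replace each $P'$ by $q$. W.h.p. this changes its normalized trace by $O(\epsilon)$. The result is a combination of odd words in $A,P,N,N^\top$, and $\epsilon$ is arbitrary. ∎

Let $\alpha=2(1-\sigma)/(p+2)$ and $\gamma=\alpha\sigma/2$, and take $\eta$ from Lemma 5.1 for this $\gamma$. We construct a balanced starting point, and then lower the energy by a constant at each step while preserving balance.

**Starting point.** The identity is balanced by (H2). Let $P_0$ project onto the top $k$ eigenvectors of $N+N^\top$. The spectrum of $N+N^\top$ lies in $[-6,6]$ w.h.p. and converges to a semicircle law, which has no atoms. So $P_0$ is approximated in $|\cdot|$ by polynomials in $N+N^\top$, obtained by approximating a continuous cutoff at the upper $\alpha$-quantile. By Lemma A.2, $P_0$ is balanced.

**Descent claim.** There is $c>0$, depending only on $p,K,\sigma$, with the following property. For every balanced $P$ of rank $k$ there is a balanced $P'$ of rank $k$ such that w.h.p.
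$$H(P')\le\max\{3p\sigma,\ H(P)-c\}.\tag{A.6}$$
Since $H\le p$, applying this $\lceil p/c\rceil$ times, with a fresh $N$ each time, proves Lemma 5.2.

To prove the claim, fix an integer $\ell\ge4p/(\alpha\sigma\eta^2)$ and define
$$\mathcal R=\Big(\mathrm{Id}-\frac{L^*L}{4p}\Big)^{\ell},\qquad\xi=\mathcal R(P^\perp NP)\in\mathcal T_P .$$
We will take $P'=P_X$, where $X$ is one of $0$, $-h_1L^*F$ and $h_2\xi$, for small constants $h_1,h_2>0$. Each candidate for $X$ is a fixed combination of even words and has bounded norm w.h.p. Truncating the exponential series and applying Lemma A.2 shows that each candidate for $P'$ is balanced. Any data-dependent choice among three balanced projections is also balanced.

*Case 1: $H(P)\le3p\sigma$.* Take $X=0$.

*Case 2: $H(P)>3p\sigma$ and $|L^*F|>\eta$.* Take $X=-h_1L^*F$, so that $\|X\|\le2ph_1$. By (5.2), the energy changes by at most $-2h_1\eta^2+Ch_1^2$. This is a negative constant for small $h_1$.

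*Case 3: $H(P)>3p\sigma$ and $|L^*F|\le\eta$.* Take $X=h_2\xi$. Apply Lemma 5.1 with $Y=F$ and $\theta=1$. Since $\|M\|\le p$, alternative (i) would give
$$H(P)=\tau(M)\le\gamma^2+p(2\sigma+\gamma)\le3p\sigma .$$
So (ii) holds. Thus the eigenvectors of $M$ in the range of $P$ with eigenvalue at most $\eta^2$ span a space $V_0$ of dimension less than $\gamma n$.

We now estimate the four terms of (5.2) at $\xi$. By (A.4), it suffices to estimate their expectations over $N$. Given $(A,P)$, the vector $\xi$ is a centered Gaussian in $\mathcal T_P$ with covariance $n^{-2}\mathcal R^2$. Below, $\operatorname{Tr}$ denotes the trace of an operator on $\mathcal T_P$.

*First term.* $\mathbb E_N\langle F,L\xi\rangle=0$.

*Second term.* Since $x(1-x)^{2\ell}\le1/(2\ell)$ on $[0,1]$,
$$\mathbb E_N|L\xi|^2=n^{-2}\operatorname{Tr}(L^*L\mathcal R^2)\le2p/\ell\le\alpha\sigma\eta^2/2 .$$

*Third term.* We have
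$$L^*LX=2\sum_j\big(P^\perp A_jPA_jX+P^\perp A_jX^\top A_jP\big).$$
By induction on $\ell$, the matrix $\xi$ is therefore a combination of terms of two types: $aNb$ with $a,b$ both even, and $aN^\top b$ with $a,b$ both odd. Here $a,b$ are words in $A$ and $P$.

Expand $\tau(F_j\xi^\top A_j\xi)$ over pairs of such terms, with outer words $(a,b)$ and $(a',b')$. By (A.5), a pair of different types has expectation $O(1/n)$. A pair of the same type has expectation
$$\tau(a'^\top A_ja)\,\tau(bF_jb'^\top).$$
The word $a'^\top A_ja$ is odd and $P$ is balanced. So the third term tends to zero in probability.

*Fourth term.* Let $\mathcal K=\{X\in\ker L:XV_0=0\}$. Then
$$\dim\mathcal K\ge k(n-k)-pk(k+1)/2-\gamma n^2=(\alpha\sigma/2-o(1))n^2 .$$
The operator $\mathcal M:X\mapsto XM$ on $\mathcal T_P$ is positive semidefinite, and $\langle X,\mathcal MX\rangle\ge\eta^2|X|^2$ for $X\in\mathcal K$. Also, $\mathcal R^2$ dominates the projection onto $\mathcal K$. Hence
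$$\mathbb E_N\tau(\xi M\xi^\top)=n^{-2}\operatorname{Tr}(\mathcal R^2\mathcal M)\ge\alpha\sigma\eta^2/2-o(1).$$

Combining the four estimates, w.h.p. the energy changes in Case 3 by at most
$$-\alpha\sigma\eta^2h_2^2/2+C_{p,\ell}\,h_2^3+o(1).$$
For small $h_2$ this is below a negative constant. This proves (A.6). ∎

### A.3 Proof of Theorem 4.2

Write $d=d_s$ and $p=m-1$, and note that $n\le d$.

**Part (a).** The tuple $\Delta$ in Lemma 3.3 has a density. The dimension count in the proof of Theorem 4.3 is valid for all $p\ge1$, and gives $k_t\le2n/(m+1)$ almost surely. Also $\Delta_1$ is almost surely nonsingular, so $k_t\le n/2$.

**Part (b).** Let $A_j=(W_j-W_m)/\sqrt{nd}$. It suffices to show that $\kappa(A)/n\to1/\rho_m$ in probability along every sequence with $n\to\infty$ and $n/d\to0$.

By the Bartlett decomposition,
$$W_e=(\sqrt dI+\Lambda_e+B_e)(\sqrt dI+\Lambda_e+B_e)^\top .$$
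Here $B_e$ is strictly lower triangular with standard Gaussian entries, and $\Lambda_e$ is diagonal with entries distributed as $\chi_{d-i+1}-\sqrt d$. W.h.p. $\|B_e\|=O(\sqrt n)$ and $\|\Lambda_e\|=O(n/\sqrt d+\sqrt{\log n})$. So, with the independent Gaussian Wigner matrices $Z_e=(B_e+B_e^\top)/\sqrt n$,
$$\|A_j-(Z_j-Z_m)\|\to0\quad\text{in probability}.\tag{A.7}$$

*The case $m\ge4$.* We check the hypotheses of Theorem 4.3. (H1) follows from (A.7). So does (H2): the normalized trace of a product of an odd number of the $Z_e$ has mean zero by symmetry, and variance $O(n^{-2})$ by the Poincaré inequality.

For (H3), let $x=(d-n-1)/2$, which is at least $d/4$ for large $n$. The Wishart density satisfies
$$\frac{(\det W)^xe^{-\operatorname{tr}W/2}}{2^{nd/2}\,\pi^{n(n-1)/4}\prod_{i=1}^n\Gamma\big(x+1+\frac{n-i}{2}\big)}\le x^{-n(n+1)/4}.$$
Here we used that the numerator is at most $(2x/e)^{nx}$, and that $\Gamma(x+1+b)\ge x^{b+1/2}(x/e)^x$ for $b\ge0$. Thus $W_j/\sqrt{nd}$ has density at most $(4n)^{n(n+1)/4}$. Conditioning on $W_m$ gives (H3).

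*The cases $m=2,3$.* Let $\nu$ be the smallest number of negative eigenvalues of $\sum_j\omega_jA_j$, over unit vectors $\omega\in\mathbb R^p$. Apply (A.7) and the semicircle law on a fine finite net of $\omega$, and then Weyl's inequality. This gives $\nu/n\to1/2$ in probability.

For $m=2$, pairing positive with negative eigenvectors gives $\kappa\ge\nu$. For $m=3$ we use two classical results.

- **Amer (1976); see Leep, Theorem 2.2.** If $A_1+\lambda A_2$ vanishes on a $w$-dimensional subspace over the field $\mathbb R(\lambda)$, then $A_1$ and $A_2$ vanish on a common $w$-dimensional subspace over $\mathbb R$.
- **Witt (1937).** A nondegenerate quadratic form over $\mathbb R(\lambda)$ in at least three variables has a nontrivial zero if it is indefinite for all but finitely many real values of $\lambda$.

Almost surely $A_1+\lambda A_2$ is nondegenerate. Decompose it into $w$ hyperbolic planes and a form $q$ with no nontrivial zero. For all but finitely many real $\lambda$, the form $q$ has at least $\nu-w$ eigenvalues of each sign. Witt's theorem forces $\nu-w\le1$, and Amer's theorem gives $\kappa\ge\nu-1$.

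**Part (c).** We use the greedy construction, together with a standard index criterion for a common zero (compare Agrachev and Lerario, 2012).

**Lemma A.3.** *If $\sum_j\omega_jA_j$ has at least $\nu$ negative eigenvalues for every nonzero $\omega\in\mathbb R^p$, then $\kappa(A)\ge\lfloor\nu/(p+2)\rfloor$.*

*Proof.* Let $V$ be isotropic of dimension $i$, where $(i+1)(p+2)\le\nu$. Put $V'=(V+\sum_jA_jV)^\perp$. Let $u$ minimize $\sum_j(u^\top A_ju)^2$ on the unit sphere of $V'$, and set $\omega_j=u^\top A_ju$.

Suppose $\omega\ne0$. The vectors of $V'$ orthogonal to $u,A_1u,\dots,A_pu$ form a subspace of $\mathbb R^n$ of codimension at most $(i+1)(p+1)<\nu$. This subspace contains a unit vector $v$ with $\sum_j\omega_jv^\top A_jv<0$. Along the path $\sqrt{1-h}\,u+\sqrt h\,v$, the objective has derivative
$$-2\|\omega\|^2+2\sum_j\omega_jv^\top A_jv<0$$
at $h=0$, a contradiction. Hence $\omega=0$, and $V+\mathbb Ru$ is isotropic. ∎

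For a unit vector $\omega\in\mathbb R^m$ with $\sum_e\omega_e=0$, let $A_\omega=\sum_e\omega_eW_e/\sqrt{nd}$. Up to positive scaling, these are the nontrivial combinations of the $\Delta_j$. Suppose $m\le n$ and $n$ is large. We claim that with probability at least $1-Ce^{-cn}$, all such $\omega$ satisfy
$$\|A_\omega\|\le C,\qquad|\tau(A_\omega)|\le C/\sqrt n,\qquad\tau(A_\omega^2)\ge c,\tag{A.8}$$
with absolute constants.

For independent $\chi^2_q$ variables $X_e$ with $q\ge n$, and $a\ge1$, Bernstein's inequality gives
$$\Pr\Big[\Big|\sum_e\omega_e(X_e-q)\Big|>a\sqrt{nq}\Big]\le2e^{-can}.$$
Apply this to $v^\top W_ev$ for unit $v$, with $q=d$, and to $\operatorname{tr}W_e$, with $q=nd$. A union bound over nets for $\omega$ and $v$, of size at most $C^n$, gives the first two bounds in (A.8).

For the third bound, write $W_e=\tilde G_e\tilde G_e^\top$ with $\tilde G_e\in\mathbb R^{n\times d}$ standard Gaussian. Condition on the first $n_1=\lfloor n/2\rfloor$ rows of every $\tilde G_e$. With probability at least $1-2me^{-cd}$, each of these blocks has least singular value at least $\sqrt d/4$. The off-diagonal $n_1\times(n-n_1)$ block of $\sum_e\omega_eW_e$ then has independent centered Gaussian columns with covariance at least $(d/16)I$. So for fixed $\omega$ we have $\tau(A_\omega^2)\ge c$, except with probability $e^{-cn^2}$. By the first bound, $\omega\mapsto|A_\omega|$ is $C$-Lipschitz, so a net of size $C^m$ extends this to all $\omega$.

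By (A.8), the absolute values of the eigenvalues of $A_\omega$ sum to at least $cn$, while the eigenvalues themselves sum to $O(\sqrt n)$. Each has size at most $C$, so at least $c'n$ of them are negative. Lemma A.3 gives $k_t\ge\lfloor c'n/(m+1)\rfloor$. This proves (c) for large enough $C_0$. ∎

### A.4 Proof of Theorem 4.1

Again write $d=d_s$.

**Part (a).** Use a schedule that attains $E^*$. By Theorem 4.2(a), the final spurious dimension is at most $d/\prod_t\rho_{m_t}<1$. The bound on $E^*$ follows by taking $T$ groups of size $\lceil2d^{1/T}\rceil$.

**Part (b).** Since $E^*$ is nonincreasing in $T$, part (a) gives $E^*\le B\ln d$ for some $B=B(\beta)$.

*Step 1: every allowed schedule has $\prod_t\rho_{m_t}\le d^{1-2c}$, for some $c=c(\epsilon,\beta)>0$ and large $d$.*

Let $q=\lfloor\min\{\epsilon,\beta/4\}\ln d\rfloor$. If the schedule has at most $T-q$ rounds, append $q$ groups of size two. Otherwise it has at least $\frac34\beta\ln d\ge2q$ rounds, and at least half of its groups have size at most $3B/\beta$. In that case, enlarge $q$ of those groups by two.

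Either change multiplies $\prod_t\rho_{m_t}$ by at least $e^{c'q}$, where $c'=c'(\beta)>0$. It adds $2q<\epsilon E^*$ environments, because $E^*>2\log_2d$. The new schedule therefore uses fewer than $E^*$ environments, so its product is at most $d$. This proves Step 1.

*Step 2: w.h.p. the final spurious dimension $k$ satisfies $\max\{k,1\}\ge d^{1-c}/\prod_t\rho_{m_t}$.*

Fix a small $\lambda>0$. Call round $t$ *active* if $k_{t-1}\ge d^\lambda$. The active rounds form an initial segment $1,\dots,t^*$. By Theorem 4.2(c) and a union bound, w.h.p. every active round has
$$k_t\ge k_{t-1}/(2C_0\rho_{m_t}).$$

Call an active round *bad* if $k_t<(1-\lambda)k_{t-1}/\rho_{m_t}$. Choose $\zeta$ so that Theorem 4.2(b) holds with error $\lambda^2$ for all $m\le1/\lambda$. We count the bad rounds in three classes.

- At most $\lambda B\ln d$ rounds have $m_t>1/\lambda$.
- At most $1+\log_2(1/\zeta)$ rounds have $k_{t-1}>\zeta d$, by Theorem 4.2(a).
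- Every other active round is bad with conditional probability at most $\lambda^2$. By Markov's inequality, with probability at least $1-\lambda$, at most $\lambda B\ln d$ of them are bad.

So with probability at least $1-\lambda-o(1)$ there are at most $3\lambda B\ln d$ bad rounds, and
$$k_{t^*}\ge d^{1-CB\lambda}\Big/\prod_{t\le t^*}\rho_{m_t}.$$
Either $t^*$ is the last round or $k_{t^*}<d^\lambda$. In both cases
$$\max\{k,1\}\ge d^{1-CB\lambda-\lambda}\Big/\prod_t\rho_{m_t}.$$
Since $\lambda$ is arbitrarily small, Step 2 follows. Together the two steps give $k\ge d^{\,c}$.

**Part (c).** Let $c_0=1/(eC_0)$, $x=d^{1/T}\ge e^2$ and $b_t=d/\prod_{i\le t}(C_0m_i)$. By the AM–GM inequality and $(T/t)^t\le e^{T-t}$,
$$b_t\ge d\Big(\frac{Tx}{et}\Big)^{-t}\ge e^t(x/e)^{T-t}.$$
Thus $b_t\ge1$ for all $t\le T$. For $t<T$ we also have $b_t\ge e^{T-2}x\ge\exp(2\sqrt{\ln d}-2)$.

Suppose $k_{t-1}\ge b_{t-1}$, as holds for $t=1$. Then $k_{t-1}\ge C_0m_tb_t\ge C_0m_t$. So Theorem 4.2(c) gives $k_t\ge b_t$, except with probability $e^{-b_{t-1}/C_0}$. These failure probabilities sum to $o(1)$ over at most $\frac12\ln d$ rounds. Hence w.h.p. $k_t\ge1$ after every round. ∎
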